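\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title{A short proof of the sample complexity bounds for multi-target detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-target detection (MTD), randomly transformed copies of a signal are
hidden at unknown places in one long, noisy measurement. Balanov, Kreymer and
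Bendory showed that, for uniformly random circular translations and noise level
$\sigma\to\infty$, recovery takes $\omega(\sigma^6)$ copies. We give a short
proof of both their upper and their lower bound that relies on no earlier
result about MTD, multi-reference alignment or bispectrum inversion. The upper
bound comes from a telescoping product of phases, and the lower bound from one
Taylor remainder, which bounds the derivative of the log-likelihood at every
point. The argument is non-asymptotic: with $N\geq\sigma^6\geq1$ well-separated
copies, the optimal mean-squared error has order $\sigma^6/N$. Their bounds for
planar rotations and for the trivial group follow in a few more lines.
\end{abstract}

\section{Introduction}

Multi-target detection (MTD) is the problem of estimating a signal from a
measurement that contains many copies of it at unknown
locations~\cite{mtd}. Let a compact group $G$ act orthogonally on $\R^L$, let
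$x\in\R^L$, and draw $g_1,\dots,g_N$ independently from a distribution $\rho$
on $G$. The $n$-th copy occupies an interval $I_n=\{r_n,\dots,r_n+L-1\}$ inside
$\{0,\dots,LM-1\}$. These intervals are disjoint, non-random and unknown. We
observe
\begin{equation}\label{eq:model}
  y=m+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2 I_{LM\times LM}),
\end{equation}
where $m$ equals $g_n\cdot x$ on $I_n$ and vanishes outside the intervals, and
$\xi$ is independent of the $g_n$. The task is to estimate the orbit of $x$.

\textbf{Motivation: Cryo-EM.}
The model is an idealization of a micrograph in cryo-electron microscopy
(cryo-EM). Small molecules give images so noisy that single particles cannot be
located, and one would like to know how much data is needed to reconstruct the
molecule without locating them~\cite{picking}. The main result of Balanov,
Kreymer and Bendory~\cite[Proposition~V.1]{bkb} answers this for uniformly
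random circular translations of a signal whose discrete Fourier transform (DFT)
does not vanish. The condition $N=\omega(\sigma^6)$ is sufficient when the
copies are well separated, and necessary as soon as they do not overlap.

Their upper bound combines an almost sure limit theorem for autocorrelations, a
consistency theorem for extremum estimators~\cite{newey}, and the uniqueness
theorem~\cite[Theorem~3.2]{rotations}, which in turn appeals to bispectrum
inversion. Their lower bound is a reduction to multi-reference alignment (MRA),
where the work is done in~\cite{abbe} by expanding a $\chi^2$-divergence in
moment tensors. The most direct alternative we know is to combine the variance
estimate~\cite[Lemma~3.1]{rotations} with the MRA results of Perry et
al.~\cite{perry}. That route needs a perturbation theorem for tensor
decomposition and the moment-tensor series for the Kullback--Leibler divergence
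from~\cite{brw}. Later papers treat random placements~\cite{markov}, rigid
motions~\cite{rigid} and continuous signals~\cite{little}.

\textbf{Contribution.}
We replace these tools by two elementary inequalities. The first
(Proposition~\ref{prop:invert}) bounds the error of a closed-form inversion
linearly in the error of its input, \emph{however large that error is}. A
variance bound then gives the mean-squared error at once, with no limit theorem,
compactness argument or exceptional event. The second (Lemma~\ref{lem:score})
bounds the derivative of the MRA log-likelihood \emph{at every data point},
with no tensors, infinite series or Gaussian integral identities. The exponent
$6$ is not new, and neither are the classical devices around these two
inequalities, which are credited where they appear.

Section~\ref{sec:prelim} fixes the definitions. Sections~\ref{sec:auto}
and~\ref{sec:mra} state the tools for the upper and the lower bound.
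Section~\ref{sec:bounds} states the main result,
Proposition~\ref{prop:main}, and the bounds for the two other models
of~\cite{bkb}. Section~\ref{sec:outlook} discusses the scope of the method.
All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions on the MTD model}
As in~\cite{bkb}, the length $L$ and the density $\gamma=N/M$ are fixed, and
$\gamma$ and $\sigma$ are known. We assume $\sigma\geq1$. Constants never depend
on $N$, $\sigma$ or the placement $(r_n)$, and $C$ may change from line to line.

\begin{definition}[Separation]
A placement is non-overlapping if $|r_n-r_{n'}|\geq L$ for all $n\neq n'$, and
well-separated if $|r_n-r_{n'}|\geq 2L-1$ for all $n\neq n'$.
\end{definition}

The threshold $2L-1$ is the weaker of the two in~\cite[Section~II-A]{bkb}. It
says that points of different intervals are at least $L$ apart.

Put $\zeta=e^{-2\pi\ii/L}$ and write $X_k=\sum_j x[j]\zeta^{jk}$ for the DFT of
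$x$, with $k$ read modulo $L$. The group $\Z_L$ acts by
$(g\cdot x)[j]=x[j-g \bmod L]$, which multiplies $X_k$ by $\zeta^{gk}$. For a
non-zero number or vector $v$, let $\sgn v$ be $v$ divided by its norm, and let
$\sgn 0$ be any fixed element of norm one.

\subsection{Sample complexity definition}
The orbit distance $\dist(x',x)=\min_{g\in G}\norm{g\cdot x'-x}$ is symmetric
and obeys the triangle inequality. The mean-squared error of an estimator
$\hat x=\hat x(y)$ at the signal $x$ is
\[
  \MSE(\hat x,x)=\E\,\dist(\hat x,x)^2/\norm{x}^2 .
\]

\begin{definition}[Sample complexity]
For a set $\Theta$ of signals and a non-empty class of placements, let
\[
  \MSE^*(\sigma^2,N)=\inf_{\hat x}\ \sup_{x\in\Theta,\ (r_n)}\MSE(\hat x,x).
\]
The sample complexity $N^*(\sigma^2,\epsilon)$ is the least $N$ with
$\MSE^*(\sigma^2,N)\leq\epsilon$.
\end{definition}

The supremum is not written in~\cite{bkb}, but some such convention is needed
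to rule out the constant estimator $\hat x=x$. An upper bound of
$\omega(\sigma^6)$ means that $N/\sigma^6\to\infty$ implies $\MSE^*\to0$. A
lower bound of $\omega(\sigma^6)$ is the converse implication. Little depends on
the choice of $\Theta$: our estimator does not use it, and our lower bound holds
in every neighborhood of every admissible signal.

\section{Autocorrelation analysis}\label{sec:auto}

We remove the noise bias from products of entries in the usual
way~\cite{mtd,perry,little}:
\begin{align*}
  Y_{ab}&=y_ay_b-\sigma^2\delta_{ab},\\
  Y_{abc}&=y_ay_by_c-\sigma^2(\delta_{ab}y_c+\delta_{ac}y_b+\delta_{bc}y_a).
\end{align*}

\begin{definition}[Weighted autocorrelations]
Let $d\in\{2,3\}$. A $d$-tuple $J$ of positions is short if any two of its
entries differ by less than $L$. For complex weights with $|w(J)|\leq1$, set
\[
  T[w]=\frac1N\sum_{J\text{ short}}w(J)\,Y_J .
\]
\end{definition}

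The next statement is a form of~\cite[Lemma~3.1]{rotations} in which only the
noise is random. We write $m_J$ for the product of the entries of $m$ indexed
by $J$.

\begin{proposition}\label{prop:var}
Fix a well-separated placement and any $g_1,\dots,g_N\in G$. Then
\[
  \E\,T[w]=\frac1N\sum_{n=1}^N\sum_{J\in I_n^d}w(J)\,m_J,
\]
and $T[w]$ has variance at most $C\sigma^6/N$, where $C$ depends only on $L$,
$\gamma$ and an upper bound on $\norm x$.
\end{proposition}

For $G=\Z_L$ we use the power spectrum and one row of the bispectrum,
\[
  P_k=|X_k|^2,\quad B_k=X_1X_k\overline{X_{k+1}},\quad 1\leq k\leq L,
\]
and we estimate them by
\begin{equation}\label{eq:PB}
  \hat P_k=T[\zeta^{k(a-b)}],\qquad \hat B_k=T[\zeta^{a+kb-(k+1)c}].
\end{equation}
That the bispectrum is a linear function of the third autocorrelation was
observed in~\cite{rotations}.

Suppose that no $X_k$ vanishes, and let $u_k=\sgn X_k$. The phases
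$\sgn B_j=u_1u_j/u_{j+1}$ telescope:
\[
  q_k:=\prod_{j=1}^{k-1}\sgn B_j=u_1^k/u_k,\qquad 1\leq k\leq L+1 .
\]
Since $u_{L+1}=u_1$, we obtain
\begin{equation}\label{eq:exact}
  u_1^L=q_{L+1},\qquad X_k=P_k^{1/2}\,u_1^k/q_k .
\end{equation}
The estimator imitates this. Let $\hat q_k=\prod_{j=1}^{k-1}\sgn\hat B_j$, let
$\hat u$ be the principal $L$-th root of $\hat q_{L+1}$, and let $\hat x$ be the
real part of the inverse DFT of
\begin{equation}\label{eq:est}
  \hat X_k=|\hat P_k|^{1/2}\,\hat u^k/\hat q_k,\qquad 1\leq k\leq L .
\end{equation}
This is a version of frequency marching~\cite{sadler,bispectrum}; a stability
analysis for continuous signals is given in~\cite{little}. The point here is
that~\eqref{eq:est} divides only by numbers of modulus one, so its error bound
needs no smallness assumption.

\begin{proposition}\label{prop:invert}
Let $G=\Z_L$ and let $x$ have a non-vanishing DFT. If $\hat P_k,\hat B_k$ are
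any complex numbers within $\eta$ of $P_k,B_k$ for $1\leq k\leq L$, then
\[
  \dist(\hat x,x)\leq C\eta ,
\]
where $C$ depends only on $L$ and on positive upper and lower bounds for the
$|X_k|$.
\end{proposition}

\section{The multi-reference alignment model}\label{sec:mra}

\subsection{The likelihood along a flat curve}
Let $G$ act orthogonally on a finite-dimensional Euclidean space $V$. In MRA one
observes independent samples
\[
  z_n=g_n\cdot x+\xi_n,\qquad g_n\sim\rho,\quad \xi_n\sim\mathcal N(0,\sigma^2I),
\]
for $1\leq n\leq N$. We move $x$ in a way that the first two moments do not
detect. A dot denotes a derivative in $\theta$.

\begin{definition}[Flat curve]
A smooth curve $(x_\theta)_{0\leq\theta\leq\theta_0}$ with $\theta_0>0$ and
$x_0=x\neq0$ is flat if $\norm{\dot x_\theta}\leq\norm{x_\theta}=\norm x$ and,
for each fixed $z\in V$, the mean and the variance of
$\langle z,g\cdot x_\theta\rangle$ over $g\sim\rho$ do not depend on $\theta$.
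\end{definition}

\begin{lem}\label{lem:score}
Let $(x_\theta)$ be flat, and let $p_\theta$ be the density of one MRA sample
with signal $x_\theta$. Then, for every $z\in V$,
\[
  |\partial_\theta\log p_\theta(z)|\leq R^3,\qquad
  R=R(z)=\frac{2\norm x\norm z}{\sigma^2}.
\]
\end{lem}

Typically $\norm z$ has order $\sigma$, so the Fisher information along the
curve is $O(\sigma^{-6})$. This order is known from high-noise expansions of the
likelihood~\cite{fan,gmm}. The lemma is what lets us dispense with them.

\subsection{From the MRA model to the MTD model}
Fix a non-overlapping placement. The restrictions of $y$ to $I_1,\dots,I_N$ are
$N$ MRA samples, and the other entries are independent noise. This is the
reduction of~\cite[Proposition~IV.1]{bkb}. To include it, we allow an estimator
to use an \emph{auxiliary variable} $W$, meaning one that is independent of the
samples and whose law does not depend on the signal. Le Cam's two-point
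method~\cite{lecam} then gives the following.

\begin{proposition}\label{prop:two}
Let $(x_\theta)$ be flat, with $\dist(x_\theta,x)\geq\kappa\theta$ for some
$\kappa>0$ and all $\theta\leq\theta_0$. Every estimator based on $N$ MRA
samples and an auxiliary variable satisfies
\[
  \sup_{\theta}\MSE(\hat x,x_\theta)\geq c_0\min\{1,\sigma^6/N\},
\]
where $c_0>0$ depends only on $\kappa$, $\theta_0$, $\norm x$ and $\dim V$.
\end{proposition}

\section{Sample complexity bounds}\label{sec:bounds}
The three propositions below are quantitative forms of Propositions V.1--V.3
of~\cite{bkb}.

\subsection{One-dimensional MTD with circular translations}

\begin{proposition}[Main result]\label{prop:main}
Let $G=\Z_L$, and let $x\in\R^L$ have a non-vanishing DFT.
\begin{enumerate}
\item For every well-separated placement and every $\rho$, the estimator given
by~\eqref{eq:PB} and~\eqref{eq:est} satisfies
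\[
  \MSE(\hat x,x)\leq C\sigma^6/N .
\]
Here $C$ depends only on $L$, $\gamma$ and positive upper and lower bounds for
the $|X_k|$.
\item Let $L\geq3$, let $\rho$ be uniform, and let $U\not\ni0$ be a neighborhood
of $x$. There is $c_0=c_0(x,U)>0$ such that, for every non-overlapping placement
and every estimator, even one that knows the placement,
\begin{equation}\label{eq:lower}
  \sup_{x'\in U}\MSE(\hat x,x')\geq c_0\min\{1,\sigma^6/N\}.
\end{equation}
\end{enumerate}
\end{proposition}

Take $L\geq3$ and $\rho$ uniform, and let $\Theta$ be any compact set of signals
with non-vanishing DFT that has an interior point. Part~1 is then the upper
bound $\omega(\sigma^6)$ in the well-separated case, and part~2 is the lower
bound $\omega(\sigma^6)$ in the non-overlapping case. In the well-separated case
both parts apply, so $N^*(\sigma^2,\epsilon)$ has order $\sigma^6/\epsilon$ for
all $\sigma\geq1$ and $\epsilon<c_0$.

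\begin{remark}
The condition $L\geq3$ is tacit in~\cite{bkb} and cannot be dropped. For
$L\leq2$ the orbit is a continuous function of $\sum_jx[j]$ and $\norm x^2$.
Under any non-overlapping placement, $N^{-1}\sum_ay_a$ and $N^{-1}\sum_aY_{aa}$
estimate these without bias and with variance $O(\sigma^4/N)$.
\end{remark}

\subsection{MTD with two-dimensional rotations}
Let $V$ be the space of real images spanned by a finite orthonormal steerable
basis with angular frequencies $|k|\leq k_{\max}$. Here $X_k$ denotes the vector
of coefficients of $x$ at frequency $k$. Thus $X_{-k}=\overline{X_k}$, and
rotation by $\alpha$ multiplies $X_k$ by $e^{-\ii k\alpha}$. The $n$-th copy
contributes $S(g_n\cdot x)$ to its own block of the measurement, the blocks are
disjoint, and white noise of variance $\sigma^2$ is added. The fixed linear map
$S$ is arbitrary; it may be an isometry, or sampling on a pixel grid.

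\begin{proposition}\label{prop:2d}
Let $\rho$ be uniform on $G=\mathrm{SO}(2)$, let $k_{\max}\geq2$, and suppose
that $X_1\neq0$ and $X_2\neq0$. For every neighborhood $U\not\ni0$ of $x$ there
is $c_0>0$ such that~\eqref{eq:lower} holds for every estimator and all
$\sigma\geq\max\{1,\norm S\}$.
\end{proposition}

The argument in~\cite{bkb} also needs $k_{\max}\geq2$, since otherwise the first
two MRA moments determine the orbit.

\subsection{One-dimensional MTD without a group action}

\begin{proposition}\label{prop:trivial}
Let $G$ be trivial. In the well-separated case there is an estimator with
$\MSE(\hat x,x)\leq C\sigma^6/N$ whenever $x[0]\,x[L-1]\neq0$. The constant is
uniform on compact sets of such signals.
\end{proposition}

Good separation is likewise assumed in the proof
of~\cite[Proposition~V.3]{bkb}, through Proposition~III.4 of that paper.

\section{Outlook}\label{sec:outlook}

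\textbf{Higher moments and cryo-EM.}
Suppose that the first $d-1$ moments of $\langle z,g\cdot x_\theta\rangle$ are
constant along a flat curve, where $d\geq3$. Subtracting the Taylor polynomial
of degree $d-2$ in the proof of Lemma~\ref{lem:score} replaces $R^3$ by
$2R^d/(d-1)!$, and hence $\sigma^6$ by $\sigma^{2d}$ in
Proposition~\ref{prop:two}. The treatment of $S$ in
Proposition~\ref{prop:2d} applies equally to a tomographic projection. For a
lower bound in cryo-EM it is therefore enough to exhibit a flat curve that
leaves the orbit at a linear rate.

\textbf{What is not addressed.}
We do not treat the two conjectures of~\cite{bkb}, namely the upper bound for
planar rotations and the lower bound for the trivial group. Nor do we give upper
bounds for copies that merely do not overlap. See~\cite{markov,rigid} for
progress on related models.

\begin{thebibliography}{99}

\bibitem{abbe} E.~Abbe, T.~Bendory, W.~Leeb, J.~M. Pereira, N.~Sharon, and
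A.~Singer. Multireference alignment is easier with an aperiodic translation
distribution. \emph{IEEE Trans. Inf. Theory}, 65(6):3565--3584, 2019.

\bibitem{markov} K.~Abraham, A.~Balanov, T.~Bendory, and C.~Esteve-Yag\"ue.
Sample complexity analysis of multi-target detection via Markovian and hard-core
multi-reference alignment. arXiv:2510.17775, 2025.

\bibitem{rigid} A.~Balanov, T.~Bendory, and D.~Edidin. Orbit recovery under the
rigid motions group. arXiv:2512.07405, 2025.

\bibitem{gmm} A.~Balanov, T.~Bendory, and D.~Edidin. The generalized method of
moments is (almost) statistically efficient in low-SNR Gaussian latent-variable
models. arXiv:2605.30095, 2026.

\bibitem{bkb} A.~Balanov, S.~Kreymer, and T.~Bendory. A note on the sample
complexity of multi-target detection. arXiv:2501.11980, 2025.

\bibitem{brw} A.~S. Bandeira, P.~Rigollet, and J.~Weed. Optimal rates of
estimation for multi-reference alignment. arXiv:1702.08546, 2017.

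\bibitem{mtd} T.~Bendory, N.~Boumal, W.~Leeb, E.~Levin, and A.~Singer.
Multi-target detection with application to cryo-electron microscopy.
\emph{Inverse Problems}, 35(10):104003, 2019.

\bibitem{picking} T.~Bendory, N.~Boumal, W.~Leeb, E.~Levin, and A.~Singer.
Toward single particle reconstruction without particle picking: Breaking the
detection limit. \emph{SIAM J. Imaging Sci.}, 16(2):886--910, 2023.

\bibitem{bispectrum} T.~Bendory, N.~Boumal, C.~Ma, Z.~Zhao, and A.~Singer.
Bispectrum inversion with application to multireference alignment.
arXiv:1705.00641, 2017.

\bibitem{rotations} T.~Bendory, T.-Y. Lan, N.~F. Marshall, I.~Rukshin, and
A.~Singer. Multi-target detection with rotations. \emph{Inverse Probl. Imaging},
17(2):362, 2023.

\bibitem{fan} Z.~Fan, Y.~Sun, T.~Wang, and Y.~Wu. Likelihood landscape and
maximum likelihood estimation for the discrete orbit recovery model.
arXiv:2004.00041, 2020.

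\bibitem{lecam} L.~Le~Cam. Convergence of estimates under dimensionality
restrictions. \emph{Ann. Statist.}, 1(1):38--53, 1973.

\bibitem{little} A.~Little, D.~Sanz-Alonso, M.~Sweeney, and R.~Yang. Functional
multi-target detection via bispectrum inversion. arXiv:2605.31579, 2026.

\bibitem{newey} W.~K. Newey and D.~McFadden. Large sample estimation and
hypothesis testing. In \emph{Handbook of Econometrics}, volume~4, pages
2111--2245. Elsevier, 1994.

\bibitem{perry} A.~Perry, J.~Weed, A.~S. Bandeira, P.~Rigollet, and A.~Singer.
The sample complexity of multi-reference alignment. arXiv:1707.00943, 2017.

\bibitem{sadler} B.~M. Sadler and G.~B. Giannakis. Shift- and rotation-invariant
object reconstruction using the bispectrum. \emph{J. Opt. Soc. Amer. A},
9(1):57--69, 1992.

\end{thebibliography}

\appendix

Parts A--E form the whole proof of the main result. Parts F and G treat the two
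other models.

\subsection{Proof of Proposition~\ref{prop:var}}
Expanding $y=m+\xi$ gives $\E Y_J=m_J$. By separation, a short tuple with
$m_J\neq0$ lies in a single interval $I_n$, and every tuple in $I_n^d$ is short.
This gives the mean.

There are $O(M)=O(N)$ short tuples, and each shares a position with $O(1)$
others. Tuples with no common position give independent terms, and each $Y_J$
has variance $O(\sigma^6)$. So the variance of $NT[w]$ is a sum of $O(N)$
covariances, each $O(\sigma^6)$ by Cauchy--Schwarz. \qed

\subsection{Proof of Proposition~\ref{prop:invert}}
For $v\neq0$, $P>0$ and arbitrary $\hat v,\hat P$,
\begin{equation}\label{eq:lip}
\begin{aligned}
  |\sgn\hat v-\sgn v|&\leq 2|\hat v-v|/|v|,\\
  \bigl||\hat P|^{1/2}-P^{1/2}\bigr|&\leq|\hat P-P|/P^{1/2}.
\end{aligned}
\end{equation}
The first holds because $|v|\sgn\hat v$ is within $|\hat v-v|$ of $\hat v$, and
the second by factoring a difference of squares. Also, in a product or quotient
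of numbers of modulus one, the errors of the factors at most add up. Hence
$|\hat q_k-q_k|\leq C\eta$ for all $k\leq L+1$.

Write $\hat q_{L+1}=e^{\ii\varphi}q_{L+1}$ with $|\varphi|\leq\pi$.
By~\eqref{eq:exact}, $\hat u=e^{\ii\varphi/L}\zeta^su_1$ for some $s\in\Z_L$, so
\[
  |\hat u-\zeta^su_1|=|e^{\ii\varphi/L}-1|\leq|e^{\ii\varphi}-1|\leq C\eta .
\]
Comparing~\eqref{eq:est} with~\eqref{eq:exact} factor by factor,
\begin{align*}
  |\hat X_k-\zeta^{sk}X_k|
  &\leq \eta P_k^{-1/2}+kP_k^{1/2}|\hat u-\zeta^su_1|\\
  &\quad+P_k^{1/2}|\hat q_k-q_k|\ \leq\ C\eta .
\end{align*}
Now $(\zeta^{sk}X_k)_k$ is the DFT of the real vector $s\cdot x$, and taking
real parts does not increase distances. Parseval's identity gives
$\norm{\hat x-s\cdot x}\leq C\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:score}}
Fix $z$, let $\E$ average over $g\sim\rho$, and put
\[
  t=\sigma^{-2}\bigl(\langle z,g\cdot x_\theta\rangle
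      -\E\langle z,g\cdot x_\theta\rangle\bigr),\qquad F=\E e^t .
\]
Then $|t|,|\dot t|\leq R$, and $F\geq1$ by Jensen's inequality, as
in~\cite{brw}. Expanding the square in $\exp(-\norm{z-g\cdot x_\theta}^2/2\sigma^2)$
shows that $p_\theta(z)$ is $F$ times a positive factor that, by flatness, does
not depend on $\theta$. Since $\E t$ and $\E t^2$ are constant in $\theta$, we
have $\E\dot t=\E t\dot t=0$. Therefore
\[
  \dot F=\E\bigl[\dot t\,e^t\bigr]=\E\bigl[\dot t\,(e^t-1-t)\bigr].
\]
Taylor's theorem gives $|e^t-1-t|\leq t^2(1+e^t)/2$, so
$|\dot F|\leq R^3(1+F)/2\leq R^3F$. \qed

\subsection{Proof of Proposition~\ref{prop:two}}
A sample has norm at most $\norm x+\norm{\xi_n}$, and $\sigma\geq1$. So
$\int R^6p_\tau\,dz\leq K\sigma^{-6}$ for all $\tau$, where $K$ depends only on
$\norm x$ and $\dim V$. Lemma~\ref{lem:score} says that
$|\partial_\tau\sqrt{p_\tau}|\leq R^3\sqrt{p_\tau}/2$. By Cauchy--Schwarz in
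$\tau$, the affinity $A=\int\sqrt{p_0p_\theta}\,dz$ satisfies
\begin{align*}
  2(1-A)&=\int(\sqrt{p_\theta}-\sqrt{p_0})^2\,dz\\
  &\leq\frac\theta4\int_0^\theta\!\!\int R^6p_\tau\,dz\,d\tau
   \leq\frac{K\theta^2}{4\sigma^6}.
\end{align*}
Choose $\theta=\min\{\theta_0,\,2\sigma^3/\sqrt{KN}\}$. Then
$A^N\geq1-N(1-A)\geq1/2$.

The data have density $f_\tau=\prod_np_\tau(z_n)$ with respect to the product of
Lebesgue measure and the law of $W$, and $\int\sqrt{f_0f_\theta}=A^N$. By the
triangle inequality and Cauchy--Schwarz,
\begin{align*}
  \frac{\kappa\theta}{2}
  &\leq\int\bigl(\dist(\hat x,x)+\dist(\hat x,x_\theta)\bigr)\sqrt{f_0f_\theta}\\
  &\leq\norm x\Bigl(\MSE(\hat x,x)^{1/2}+\MSE(\hat x,x_\theta)^{1/2}\Bigr).
\end{align*}
One of the two errors is thus at least $\kappa^2\theta^2/(16\norm x^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:main}}
\emph{Upper bound.} Condition on $g_1,\dots,g_N$. For every $n$ and $k$,
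\[
  \sum_{a\in I_n}m_a\zeta^{ka}=\zeta^{k(r_n+g_n)}X_k .
\]
For each weight in~\eqref{eq:PB}, the sum over $I_n^d$ in
Proposition~\ref{prop:var} is a product of such sums. Their frequencies add up to
zero, so the unknown phases cancel and every copy contributes exactly $P_k$ or
$B_k$. Hence the $2L$ estimates are unbiased, and their largest error $\eta$ has
$\E\eta^2\leq C\sigma^6/N$. Square the bound of Proposition~\ref{prop:invert}
and take expectations.

\emph{Lower bound.} We use the perturbation of~\cite{perry}. Obtain $x_\theta$
from $x$ by multiplying $X_{\pm1}$ by $e^{\pm\ii\theta}$. As $L\geq3$, these are
two distinct conjugate coefficients, so $x_\theta$ is real, and
$\norm{\dot x_\theta}\leq\norm{x_\theta}=\norm x$. If $z$ has DFT $(Z_k)$, then
\[
  \langle z,g\cdot x\rangle=\frac1L\sum_{k=0}^{L-1}\overline{Z_k}X_k\zeta^{gk}.
\]
For uniform $g$ this has mean $Z_0X_0/L$ and variance
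$L^{-2}\sum_{k\neq0}|Z_kX_k|^2$. Neither changes when $x$ is replaced by
$x_\theta$, so the curve is flat. For $0\leq\theta\leq\pi/L$, the first Fourier
coefficient alone gives
\[
  \dist(x_\theta,x)\geq\frac{|X_1|}{\sqrt L}\min_s|e^{\ii\theta}-\zeta^s|
  \geq\frac{|X_1|}{2\sqrt L}\,\theta .
\]
Take $\theta_0\leq\pi/L$ so small that the curve stays in $U$. Apply
Proposition~\ref{prop:two}, with $z_n$ the restriction of $y$ to $I_n$ and $W$
the remaining entries of $y$. \qed

\subsection{Proof of Proposition~\ref{prop:2d}}
Obtain $x_\theta$ by multiplying $X_{\pm2}$ by $e^{\pm\ii\theta}$, with
$\theta_0\leq1$ so small that the curve stays in $U$. We have
$\langle z,\alpha\cdot x\rangle=\sum_kZ_k^*X_ke^{-\ii k\alpha}$, with mean
$Z_0^*X_0$ and variance $\sum_{k\neq0}|Z_k^*X_k|^2$, so the curve is flat as
before. For every $\alpha$, the frequencies $2$ and $1$ give
\begin{align*}
  \theta/2\leq|e^{\ii\theta}-1|
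  &\leq|e^{\ii\theta}-e^{-2\ii\alpha}|+2|1-e^{-\ii\alpha}|\\
  &\leq\Bigl(\frac1{\norm{X_2}}+\frac2{\norm{X_1}}\Bigr)
      \norm{x_\theta-\alpha\cdot x}.
\end{align*}
So the curve satisfies the hypotheses of Proposition~\ref{prop:two}.

Let $\lambda=\max\{1,\norm S\}$, and let $z_n$ be MRA samples at noise level
$\sigma/\lambda\geq1$. If the $W_n$ are independent centered Gaussians with
covariance $\sigma^2(I-SS^\top/\lambda^2)$, then the vectors $Sz_n+W_n$ have the
joint law of the occupied blocks. The rest of the measurement is independent
noise. Every MTD estimator is thus an MRA estimator with an auxiliary variable,
and Proposition~\ref{prop:two} at noise level $\sigma/\lambda$ gives the claim.
\qed

\subsection{Proof of Proposition~\ref{prop:trivial}}
As in~\cite{mtd}, we use the longest lag. Put $\nu=\norm x^2$,
$h=x[0]\,x[L-1]$ and $v=hx$, so that
\[
  x=\nu^{1/2}\,\sgn h\,\sgn v .
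\]
In Proposition~\ref{prop:var}, take as weights the indicators of $b=a$, of
$b=a+L-1$, and of $(b,c)=(a+j,a+L-1)$ for $0\leq j<L$. They give unbiased
estimates $\hat\nu$, $\hat h$ and $\hat v[j]$ of $\nu$, $h$ and $v[j]$, whose
largest error $\eta$ has $\E\eta^2\leq C\sigma^6/N$. Set
$\hat x=|\hat\nu|^{1/2}\sgn\hat h\,\sgn\hat v$. The first inequality
in~\eqref{eq:lip} holds for vectors too, so $\norm{\hat x-x}\leq C\eta$. Square
and take expectations. \qed

\end{document}
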